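# The Exact Price of Total Variation under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The release of the mean of $n$ vectors in the $d$-dimensional unit ball is studied under two simultaneous constraints: $(\varepsilon,\delta)$-differential privacy, and a bound $\eta$ on the total variation of the mechanism. In high dimension and for small $\eta$, the minimax squared error is shown to be $(1+o(1))\,d/(2n^2\eta^2\log(1/\eta))$. The two costs therefore multiply: about $1/\eta$ records suffice for one constraint and about $\sqrt d$ for the other, while about $\sqrt d/\eta$ are needed for both. Every mechanism that adds independent noise is suboptimal by a factor of order $\log(1/\eta)$. The optimum is attained by a mechanism in which each record controls its contribution using the exact, data-dependent density of the running output. Its privacy follows from a post-processing inequality for nonlinear maps. Finally, the sample complexity of $k$ adaptive queries is determined up to constants. It grows linearly in $k$ until $k\approx\log(1/\eta)$ and as $\sqrt k$ afterwards.

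## I. Introduction

A curator who publishes a statistic of sensitive records may be asked for two promises. The first is differential privacy (DP) [1], which limits the evidence that an output can carry about one record. The second is that no membership inference attack has advantage above $\eta$. This says that neighboring databases induce output distributions within total variation distance $\eta$, a property denoted by $\eta$-TV.

Ghazi and Issa [2] proposed tracking the two guarantees together. They proved an exact composition theorem for the resulting class, showed that it is closed under subsampling, and computed $\eta$ for standard mechanisms. They also suggested treating $\eta$ as a design parameter, and studied its effect on utility in the local model. In the central model, however, their results evaluate given mechanisms. They do not say what accuracy is possible at a prescribed $(\varepsilon,\delta,\eta)$, or which mechanism attains it.

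We answer these questions for the mean of bounded vectors. Our contributions are as follows.

- We find the minimax risk, including its leading constant, in a high-dimensional regime. We find it up to constants in a wider regime that allows every sample size (Section III).
- We deduce that the two constraints together can require nearly the square of the sample size that either requires alone. We also show that additive noise is suboptimal by an unbounded factor (Section III-A).
- We construct an optimal, unbiased mechanism from nonlinear maps of densities (Sections II and III-C).
- We determine the cost of $k$ adaptive queries over all interactive mechanisms, and separate it from the cost of $k$ simultaneous queries (Section IV).

**Prior Work:** Total variation was studied as a standalone constraint by Barber and Duchi [3], and as a notion of stability in [4], [5]. In particular, Ullah *et al.* [5] obtained dimension-free rates by subsampling. Kulynych *et al.* [6] calibrate the noise of given mechanisms to a target attack advantage. Under DP alone, the order of the optimal error for means is known [7]–[9]. Gaussian noise is asymptotically optimal among additive mechanisms in the senses of [10], [11], and amplification by subsampling is analyzed tightly in [12]. We know of no earlier minimax result for the joint constraint in the central model.

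Several ingredients below come from earlier work. Our converse uses fingerprinting [8], [13] in its score form [14], with the prior and the integration by parts of the van Trees inequality [15]. The new step is Lemma 4, which gives the sharp constant. Lemma 1 is essentially the observation of Crandall and Tartar [16] that maps preserving order and mass are $L^1$ contractions. Gopi *et al.* [17] process users sequentially with contractive updates of a histogram, whereas our updates act on the output density. Individual privacy filters [18] also stop a record early, but their decisions do not look at the other records. Our adaptive converse uses the one-time pads and stopped scores of [19], [20]. Adaptive and offline queries were separated under DP alone, for other query families, in [21].

## II. Preliminaries and Definitions

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. A database is a tuple $D=(x_1,\dots,x_n)$. Two databases are neighbors if they differ in one entry.

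**Definition 1 (DP and TV).** A mechanism $M$ is $(\varepsilon,\delta)$-DP if
$$\Pr(M(D)\in A)\le e^\varepsilon\Pr(M(D')\in A)+\delta$$
for all neighbors $D,D'$ and all events $A$. It is $\eta$-TV if it is $(0,\eta)$-DP.

For nonnegative integrable functions, write
$$E_\lambda(f\|g)=\int(f-\lambda g)_+=\int f-\int\min\{f,\lambda g\}.$$
In terms of output densities, the two constraints read $E_{e^\varepsilon}\le\delta$ and $E_1\le\eta$.

**Definition 2 (Minimax Risk).** With the infimum taken over all mechanisms that are both $(\varepsilon,\delta)$-DP and $\eta$-TV,
$$R=\inf_M\ \sup_{D\in\mathbb B^n}\mathbf E\Big|M(D)-\frac1n\sum_{i=1}^nx_i\Big|^2 .$$

Throughout, we write
$$\ell=\log(1/\eta),\qquad \Lambda=\min\{d,\log(e/\delta)\},$$
so that $\Lambda=d$ when $\delta=0$. Translation is denoted by $(\tau_wf)(z)=f(z-w)$. A random variable $U$ is *1-subgaussian* if $\mathbf Ee^{\lambda U}\le e^{\lambda^2/2}$ for all real $\lambda$. Such a variable has mean zero and variance at most one.

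Ordinary post-processing acts linearly on densities. Linearity is not needed to preserve privacy.

**Definition 3 (Admissible Map).** Let $\Psi$ map nonnegative integrable functions on one measure space to such functions on another. It is *admissible* if

- $f\le g$ implies $\Psi f\le\Psi g$;
- $\Psi(\lambda f)=\lambda\Psi f$ for all $\lambda\ge0$;
- $\int\Psi f=\int f$.

Compositions of admissible maps are admissible.

**Lemma 1 (Nonlinear Post-Processing).** *If $\Psi$ is admissible, then for every finite family $(f_i)$, all $f,g$, and all $\lambda\ge0$,*
$$\int\min_i\Psi f_i\ge\int\min_if_i,\qquad E_\lambda(\Psi f\|\Psi g)\le E_\lambda(f\|g).$$

*Proof:* Monotonicity gives $\min_i\Psi f_i\ge\Psi(\min_if_i)$. Integrating proves the first inequality. Applying it to the pair $f,\lambda g$ proves the second. ∎

## III. Main Result: The Minimax Risk

**Theorem 1.** *Assume $0\le\delta\le\eta/\sqrt d$.*

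*(i) Fix $\varepsilon>0$. Let $n,d,\delta,\eta$ vary so that $\eta\to0$, $\log\Lambda=o(\ell)$, and $\sqrt{d/\ell}\ll n\eta\ll d/\ell$. Then*
$$R=(1+o(1))\,\frac{d}{2n^2\eta^2\log(1/\eta)}. \tag{1}$$

*(ii) For every $c\in(0,1)$ there is $\eta_0>0$ with the following property. If $\eta\le\eta_0$, $\varepsilon\le\ell$, and $\eta^{1-c}\sqrt\Lambda\le\min\{\varepsilon,1\}$, then for every $n$,*
$$R\asymp\min\left\{1,\ \frac{d}{n^2\eta^2\ell}+\min\Big\{\frac1{n\eta},\frac d{n^2\eta^2}\Big\}\right\}. \tag{2}$$
*The implied constants depend only on $c$.*

Here $a\ll b$ means $a/b\to0$. The range of $n$ in (i) is exactly where the right side of (1) tends to zero and dominates $1/(n\eta)$. One example is
$$\varepsilon=1,\qquad\eta=d^{-1/2},\qquad n=\lceil d^{5/4}\rceil,\qquad\delta=n^{-\log n}. \tag{3}$$

The theorem follows from two non-asymptotic bounds.

**Proposition 1 (Achievability).** *Let $t,\omega\ge1$ and $m=\lceil10t^2\sqrt\Lambda\rceil$. Suppose that*
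$$6\eta\,m(1+\log m)\,e^{t^2/2+\omega t}\le\min\{\varepsilon,1\}. \tag{4}$$
*Put $q=\eta/(1+4/\omega^2)$. There is an unbiased, $(\varepsilon,\delta)$-DP and $\eta$-TV mechanism whose squared error on every database is at most*
$$\Big(1+\frac3{t^2}\Big)\frac{d}{n^2q^2t^2}+\frac1{nq}. \tag{5}$$

**Proposition 2 (Converse).** *Let $\eta\le1/4$ and $\Gamma=\eta\big(\sqrt{2(\varepsilon+\ell)}+2\big)+2\delta\sqrt d$. For every $\rho\in(0,1)$,*
$$\sqrt R+\frac1{\sqrt n}\ \ge\ \Big(1-\frac1d\Big)\left(\frac{n\Gamma}{(1-\rho^2)\sqrt d}+\frac\pi\rho\right)^{-1}. \tag{6}$$
*Moreover, for all $\varepsilon$ and $\delta$,*
$$R\ge\frac1{32}\min\Big\{1,\frac1{n\eta},\frac d{n^2\eta^2}\Big\}. \tag{7}$$
*Both bounds hold with the records restricted to a finite subset of $\mathbb B$.*

### A. Comparison

*1) Each constraint alone:* Take $\varepsilon=1$, $d\ge\ell$, and a small constant target error. In the regime of Theorem 1(ii), the numbers of records needed are as follows.

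| Constraint | Number of records |
|---|---|
| $\eta$-TV | $\Theta(1/\eta)$ |
| $(1,\delta)$-DP | $O(\sqrt{d\Lambda})$ |
| Both | $\Theta\big(\sqrt d/(\eta\sqrt{\log(1/\eta)})\big)$ |

The first row is attained by averaging a subsample, and the second by adding noise. For $\eta=d^{-1/2}$ and $\delta=d^{-2}$, either constraint can be met with $O(\sqrt{d\log d})$ records. Meeting both requires $\Theta(d/\sqrt{\log d})$.

*2) Additive noise:* Every $\eta$-TV mechanism that adds data-independent noise to the mean has risk at least $d/(32n^2\eta^2)$ (Appendix C). This covers the Laplace, Gaussian and staircase mechanisms analyzed in [2], and their multivariate versions. All of them exceed (1) by a factor of order at least $\log(1/\eta)$.

*3) Subsampling followed by Gaussian noise:* When $\log(1/\delta)=O(\ell)$, the amplification bounds of [12] show that this combination attains the order of (1). For smaller $\delta$ the gain can disappear. In example (3), its risk is at least $d/(9n^2\eta^2)$ at every Poisson sampling rate (Appendix C).

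### B. Discussion

*1) Origin of the constant:* Suppose each record is kept with probability $\eta$ and given weight $1/\eta$. The weighted sum is $\eta$-TV whatever noise is added. If the noise has standard deviation $1/(\eta t)$ per coordinate, a kept record moves the output by $t$ standard deviations. It then typically contributes about $\eta e^{t^2/2}$ to the likelihood ratio. This is small up to $t\approx\sqrt{2\ell}$, which gives (1). The difficulty is that DP also constrains the atypical outputs, where this ratio is very large.

*2) Scope:* Some bound on $\delta$ is necessary, since an $\eta$-TV mechanism is automatically $(\varepsilon,\eta)$-DP. If $\varepsilon\le1$ and $\eta\gtrsim\varepsilon/\sqrt\Lambda$, the usual additive DP mechanisms are already $\eta$-TV. Theorem 1(ii) applies once $\eta$ is polynomially below this threshold. Between these two ranges our bounds can differ by a factor of order $\ell$. They also do not match when $\varepsilon\gg\ell$. The mechanism evaluates recursively defined densities, and we do not claim that it is computationally efficient.

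### C. Proof

We construct the mechanism, verify its accuracy and its two privacy guarantees, and then prove the converse.

#### 1) The Mechanism

Use the parameters of Proposition 1, and set
$$\sigma=\frac1{qt},\qquad\Delta=\frac1{mq},\qquad q_j=\frac1{j\Delta}\quad(1\le j\le m),\qquad\gamma=2e^{t^2/2+\omega t}.$$
Then $q_m=q$, $\Delta/\sigma=t/m$ and $\gamma>8$. Condition (4) gives
$$3\gamma q_1(1+\log m)\le\min\{\varepsilon,1\}. \tag{8}$$
In particular, $\gamma q_j\le1/3$ and $q_1\le1/2$.

The initial noise is nearly Gaussian, with exponential tails so that $\delta=0$ is allowed. The following lemma is proved in Appendix A.

**Lemma 2.** *For $\sigma>0$ and $t\ge1$, let $\kappa=t\sqrt{2d}$, and let $Z$ have density*
$$\varphi(z)\propto\exp\Big(-\kappa\sqrt{\kappa^2+|z|^2/\sigma^2}\Big).$$
*Then $\varphi$ is log-concave and $\mathbf E|Z|^2\le(1+3/t^2)\sigma^2d$. If $|w|\le s\sigma$, then $E_1(\tau_w\varphi\|\varphi)\le s/2$ and*
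$$E_{e^\lambda}(\tau_w\varphi\|\varphi)\le\exp\Big(-\frac{(\lambda-s^2/2)^2}{2s^2}\Big)\qquad\text{for }\lambda\ge s^2/2. \tag{9}$$
*The left side of (9) is zero if $\lambda\ge\kappa s$.*

Fix a record $x\in\mathbb B$ and write $\tau=\tau_{\Delta x}$. Given a nonnegative integrable $p$, put $u_1=q_1\tau p$ and $v_1=(1-q_1)p$. For $1\le j\le m$, define
$$h_j=u_j+v_j,\qquad a_j=\min\{u_j,\gamma q_jh_j\},\qquad b_j=h_j-a_j, \tag{10}$$
and for $j<m$, define
$$u_{j+1}=\frac j{j+1}\,\tau a_j,\qquad v_{j+1}=b_j+\frac1{j+1}\,\tau^{-j}a_j. \tag{11}$$
Set $\Psi_xp=h_m$.

If $Y$ has a positive density $p$, then $\Psi_xp$ is the density of $Y+Wx$, where the weight $W$ is generated by the following walk.

- With probability $1-q_1$, set $W=0$. Otherwise, go to level 1.
- At level $j<m$, the current position is $z=Y+j\Delta x$. With probability $1-a_j(z)/u_j(z)$, the walk *freezes* and $W=j\Delta$. If it does not freeze, it goes to level $j+1$ with probability $j/(j+1)$, and otherwise ends with $W=0$.
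- At level $m$, set $W=m\Delta=1/q$.

Indeed, $u_j$ is the sub-probability density of the position on reaching level $j$. Likewise, $v_j$ is that of the final position of walks that ended earlier. The minimum in (10) caps the posterior probability, given the position, that the record is still moving.

The mechanism draws $Y_0=Z\sim\varphi$ and sets $p_0=\varphi$. For $i=1,\dots,n$, it runs the walk with $x=x_i$, $Y=Y_{i-1}$ and $p=p_{i-1}$, and sets
$$Y_i=Y_{i-1}+W_ix_i,\qquad p_i=\Psi_{x_i}p_{i-1}.$$
It outputs $Y_n/n$. All the densities are positive and jointly continuous in the position and the records, so the mechanism is well defined.

#### 2) Accuracy

Given the past, the weight in each walk is a martingale started at 1. Its first move is to $\Delta$ with probability $1/\Delta$. From $j\Delta$, it either freezes or makes a move with mean $j\Delta$. Thus $W_i$ has conditional mean 1, whatever the freezing probabilities are. Since $0\le W_i\le1/q$, its conditional variance is at most $1/q$.

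It follows that the terms of
$$Y_n-\sum_ix_i=Z+\sum_i(W_i-1)x_i \tag{12}$$
are centered and orthogonal. Together with Lemma 2, this proves unbiasedness and (5).

#### 3) Reduction to One Record

Observe that
$$b_j=\max\{v_j,(1-\gamma q_j)h_j\}.$$
Hence every function in (10) and (11) is built from $p$ using sums, nonnegative multiples, translations, minima and maxima. Also, $\int(a_j+b_j)=\int p$ by induction. So $\Psi_x$ is admissible and commutes with translations. The same holds for the map $p\mapsto(a_j,b_j)$, with the pair viewed as one function on $\mathbb R^d\times\{0,1\}$.

Let two databases differ only in entry $i$, where they contain $x$ and $x'$. They share the density $p=p_{i-1}$, and the maps applied after step $i$ are the same. By Lemma 1, it suffices to prove
$$E_{e^\varepsilon}(\Psi_xp\|\Psi_{x'}p)\le\delta,\qquad E_1(\Psi_xp\|\Psi_{x'}p)\le\eta. \tag{13}$$

The density $p$ is the image of $\varphi$ under an admissible map that commutes with translations. Lemma 1 therefore gives, for finitely many $\lambda_l\ge0$ and $w_l\in\mathbb R^d$,
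$$\int\min_l\lambda_l\tau_{w_l}p\ \ge\ \int\min_l\lambda_l\tau_{w_l}\varphi. \tag{14}$$
Finally, induction on $j$ gives $v_{j+1}\ge b_j\ge v_j$ and
$$a_j\le u_j\le q_j\tau^jp,\qquad h_j\ge(1-q_1)p,\qquad\frac{\tau^{-j}a_j}{j+1}\le(q_j-q_{j+1})p, \tag{15}$$
the last for $j<m$.

#### 4) Differential Privacy

Put $\delta_0=E_3(\tau\varphi\|\varphi)$, $r_0=(\tau p-3p)_+$, and $r_j=(\tau a_j-3a_j)_+$ for $j\ge1$. Applying Lemma 1 to the maps $\varphi\mapsto p$ and $\varphi\mapsto(a_j,b_j)$ shows that $\int r_j\le\delta_0$ for every $j\ge0$.

We have $h_1\le(1+2q_1)p+r_0$. By (10), (11) and (15),
$$h_{j+1}\le\tau a_j+h_j-a_j+(q_j-q_{j+1})p\le(1+2\gamma q_j)h_j+(q_j-q_{j+1})p+r_j.$$
Iterating, and using $\sum_jq_j\le q_1(1+\log m)$, we obtain
$$\Psi_xp\le e^{2\gamma q_1(1+\log m)}\Big((1+3q_1)p+\sum_{j=0}^{m-1}r_j\Big).$$
By (15) applied to $x'$, we have $p\le e^{2q_1}\Psi_{x'}p$. Since $\gamma>5$, (8) now gives
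$$\Psi_xp\le e^{\min\{\varepsilon,1\}}\Big(\Psi_{x'}p+\sum_{j=0}^{m-1}r_j\Big).$$
Hence $E_{e^\varepsilon}(\Psi_xp\|\Psi_{x'}p)\le em\delta_0$.

To bound $\delta_0$, apply Lemma 2 with $s=t/m\le1/10$ and $\lambda=1$. If $\Lambda=d$, then $\kappa s\le1$, so $\delta_0=0$. Otherwise $\Lambda=\log(e/\delta)$, and
$$\delta_0\le e^{-m^2/(4t^2)}\le e^{-2.5m\sqrt\Lambda}\le e^{-m-\Lambda}.$$
Then $em\delta_0\le e^{-\Lambda}\le\delta$. This proves the first part of (13).

#### 5) Total Variation

We first show that freezing is rare. Let $f_0=p$ and $f_j=a_j/q_j$, and put $\beta_j=1-\int f_j$. By (10), (11) and (15),
$$f_j=\min\{\tau f_{j-1},\gamma h_j\}\ge\min\{\tau f_{j-1},\tfrac\gamma2p\}.$$
Consequently, $\beta_j$ is nondecreasing and
$$f_j\ge\min\Big\{\tau^jp,\ \frac\gamma2\min_{0\le l<j}\tau^lp\Big\}.$$
Integrate, and use (14) to replace $p$ by $\varphi$. Log-concavity gives $\tau^l\varphi\ge\min\{\varphi,\tau^j\varphi\}$ for $0\le l\le j$. Since $\gamma/2\ge1$, we get $\int f_j\ge\int\min\{\tau^j\varphi,\frac\gamma2\varphi\}$. Now (9), with $s=jt/m$ and $\lambda=t^2/2+\omega t$, yields
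$$\beta_j\le E_{\gamma/2}(\tau^j\varphi\|\varphi)\le\exp\Big(-\frac{\omega^2m^2}{2j^2}\Big)\le\frac{j^2}{\omega^2m^2}.$$

The probability of freezing at level $j<m$ is $\int(u_j-a_j)=q_j(\beta_j-\beta_{j-1})$. Summing by parts, and using $q_j-q_{j+1}=mq/(j(j+1))$,
$$\Pr(\text{freeze})\le\sum_{j<m}(q_j-q_{j+1})\beta_j+q\beta_m\le\frac{2q}{\omega^2}.$$

Let $g_x\le\Psi_xp$ be the sub-probability density of the output on the event $W=0$. By (15),
$$g_x\le(1-q_1)p+\sum_{j<m}(q_j-q_{j+1})p=(1-q)p.$$
Level $m$ is reached with probability at most $q$, so $\int g_x\ge1-q-2q/\omega^2$. The same two bounds hold for $g_{x'}$. Therefore
$$\int\min\{\Psi_xp,\Psi_{x'}p\}\ge\int g_x+\int g_{x'}-(1-q)\ge1-q\Big(1+\frac4{\omega^2}\Big)=1-\eta.$$
This proves the second part of (13), and completes the proof of Proposition 1. ∎

#### 6) Converse

The bound (7) is a standard testing argument, given in Appendix B. We prove (6).

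Let $\theta\in[-\rho,\rho]^d$ have independent coordinates with density $\rho^{-1}\cos^2(\pi s/(2\rho))$. Its joint density $\nu$ satisfies $\mathbf E|\nabla\log\nu(\theta)|^2=\pi^2d/\rho^2$. Given $\theta$, let $X_1,X_2,\dots\in\{\pm1\}^d$ be i.i.d., with independent coordinates and mean $\theta$. The score of one observation has coordinates
$$S_\theta(x)_l=\frac{x_l-\theta_l}{1-\theta_l^2}.$$
For $|w|\le1$, Hoeffding's lemma shows that $(1-\rho^2)\langle w,S_\theta(X_1)\rangle$ is 1-subgaussian given $\theta$. Its absolute value is at most $2\sqrt d$.

For $\zeta>0$, put $g(y)=y/\sqrt{|y|^2+\zeta^2}$, so that $|g|\le1$.

**Lemma 3.** *For every randomized estimator $T$ computed from $X_1,\dots,X_N$,*
$$\sum_{i=1}^N\mathbf E\langle g(T-\theta),S_\theta(X_i)\rangle\ \ge\ \mathbf E\frac{d-1}{\sqrt{|T-\theta|^2+\zeta^2}}-\frac{\pi\sqrt d}\rho.$$

*Proof:* Fix the observations and the value of $T$, and integrate by parts in $\theta$. Since $\nu$ vanishes on the boundary,
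$$\mathbf E(\operatorname{div}g)(T-\theta)=\mathbf E\Big\langle g(T-\theta),\ \sum_iS_\theta(X_i)+\nabla\log\nu(\theta)\Big\rangle.$$
Now use $\operatorname{div}g(y)\ge(d-1)/\sqrt{|y|^2+\zeta^2}$, $|g|\le1$, and the Cauchy–Schwarz inequality. ∎

The next lemma is where the two constraints interact. Total variation limits the probability mass that one record can move. Differential privacy limits how far into the tail that mass can be placed.

**Lemma 4.** *Let $X$ take finitely many values, and let $Y\sim P_X$ given $X$. Suppose that every pair $P_x,P_{x'}$ satisfies the $(\varepsilon,\delta)$-DP and $\eta$-TV inequalities, with $\eta\le1/4$. Suppose that $|F|\le K$, and that $F(y,X)$ is 1-subgaussian for every fixed $y$. Then*
$$\mathbf EF(Y,X)\le\eta\big(\sqrt{2(\varepsilon+\ell)}+2\big)+\delta K.$$

*Proof:* Let $\bar P=\mathbf EP_X$ and $L_x=dP_x/d\bar P$. Averaging the DP inequality over $x'$ gives $\int(L_x-e^\varepsilon)_+\,d\bar P\le\delta$. Hence
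$$\mathbf EF(Y,X)\le\delta K+\int\!\!\int_0^{e^\varepsilon}\mathbf E\big[F(y,X)\mathbf 1\{L_X(y)>s\}\big]\,ds\,\bar P(dy). \tag{16}$$

Fix $(y,s)$. Let $A=\{L_X(y)>s\}$, $\xi=\Pr(A)$ and $v=\xi(1-\xi)$. By Jensen's inequality, a 1-subgaussian variable has conditional mean at most $\sqrt{2\log(1/\xi)}$ on an event of probability $\xi$. Since $F(y,X)$ is centered,
$$\mathbf E[F\mathbf 1_A]=v\big(\mathbf E[F\mid A]-\mathbf E[F\mid A^c]\big)\le v\sqrt{2\log(1/v)}+v\sqrt{2\log2}.$$
Here we used that one of $\xi,1-\xi$ is at least $1/2$ and the other is at least $v$. Both sides vanish when $v=0$.

Let $X'$ be an independent copy of $X$. Then $\mathbf E|L_X(y)-L_{X'}(y)|=2\int_0^\infty v(y,s)\,ds$. The TV constraint therefore gives
$$\int\!\!\int v(y,s)\,ds\,\bar P(dy)\le\eta.$$
The function $\psi(v)=v\sqrt{2\log(1/v)}$ is concave and increasing on $[0,1/4]$. The domain of integration in (16) has measure $e^\varepsilon$. By Jensen's inequality, the double integral in (16) is at most $e^\varepsilon\psi(\eta e^{-\varepsilon})+2\eta$, as claimed. ∎

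Now run any feasible mechanism $M$, with worst-case risk $\alpha^2$, on the records $X_i/\sqrt d$. Put $T=\sqrt d\,M(D)$. Then
$$\mathbf E|T-\theta|^2\le d(\alpha+n^{-1/2})^2.$$
Condition on $\theta$ and on all records except the $i$th. Apply Lemma 4 with
$$F(y,x)=(1-\rho^2)\big\langle g(\sqrt d\,y-\theta),S_\theta(x)\big\rangle.$$
It shows that each summand in Lemma 3 is at most $\Gamma/(1-\rho^2)$. Applying Jensen's inequality to the right side of Lemma 3, and letting $\zeta\to0$, gives
$$\frac{d-1}{\sqrt d\,(\alpha+n^{-1/2})}\le\frac{n\Gamma}{1-\rho^2}+\frac{\pi\sqrt d}\rho .$$
This is (6). ∎

#### 7) Proof of Theorem 1

*Part (i).* Fix $\xi\in(0,1)$, and take $t^2=2(1-\xi)\ell$ and $\omega=\ell^{1/4}$. The logarithm of the left side of (4) is $-\xi\ell+o(\ell)$, so (4) eventually holds. Since $n\eta\ll d/\ell$, the second term of (5) is negligible. Letting $\xi\to0$ gives the upper bound.

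For the lower bound, $\delta\le\eta/\sqrt d$ implies $\Gamma=(1+o(1))\eta\sqrt{2\ell}$. The assumptions on $n$ give $d\to\infty$, $n\Gamma/\sqrt d\to\infty$, and $n^{-1/2}\ll\sqrt d/(n\Gamma)$. Apply (6) with $\rho$ fixed, and then let $\rho\to0$.

*Part (ii).* Take $t^2=c\ell$ and $\omega=1$. Since $\sqrt\Lambda\le1/\eta$, the left side of (4) is at most $\eta^{1-c/2}\sqrt\Lambda\,e^{\sqrt\ell}\,O(\ell^2)$. For small $\eta$ this is at most $\eta^{1-c}\sqrt\Lambda$. Proposition 1 therefore gives risk at most
$$\frac{100\,d}{c\,n^2\eta^2\ell}+\frac5{n\eta}. \tag{17}$$

A second option is to add to the sum the noise of Lemma 2, with $t=1$ and $\sigma=1/\eta$. That lemma, with $s=2\eta$ and $\lambda=\min\{\varepsilon,1\}$, shows that this is $\eta$-TV and, for small $\eta$, $(\varepsilon,\delta)$-DP. Its risk is at most $4d/(n\eta)^2$. The constant output 0 has risk 1. The best of these three mechanisms gives the upper bound in (2).

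If $n\eta\ge d$ or $d=1$, the lower bound follows from (7). Otherwise, (7) gives $R\ge1/(32n)$, so the left side of (6) is $O(\sqrt R)$. Since $\Gamma=O(\eta\sqrt\ell)$, (6) with $\rho=1/2$ gives $R\gtrsim\min\{1,d/(n^2\eta^2\ell)\}$. Combining this with (7) completes the proof. ∎

## IV. Adaptive Composition

Composition theorems describe the privacy of separately private answers. We now ask how many records are needed when the whole interaction may be designed jointly.

Records lie in a finite set $\mathcal X$. In round $r=1,\dots,k$, an analyst who has seen the previous answers chooses a query $f_r:\mathcal X\to\mathbb B$. The mechanism, which may keep a secret state, returns $A_r$. For every deterministic analyst, we require the full transcript to be $(\varepsilon,\delta)$-DP and $\eta$-TV. We also require
$$\mathbf E\Big|A_r-\frac1n\sum_if_r(x_i)\Big|^2\le\alpha^2$$
for every analyst, database and round.

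Let $n_{\rm ad}$ be the least $n$ for which this is possible for every finite $\mathcal X$. Define $n_{\rm batch}$ in the same way, with all $k$ queries submitted together.

**Theorem 2.** *There are absolute constants $\eta_0,\alpha_0>0$ such that the following holds. Let $\eta\le\eta_0$, $1\le\varepsilon\le\ell$, $e^{-1/\eta}\le\delta\le\eta/\sqrt{kd}$, and $\sqrt{\ell/d}\le\alpha\le\alpha_0$. Then, up to absolute constants,*
$$n_{\rm ad}\asymp\frac{\sqrt d}{\alpha\eta}\min\Big\{\frac k{\sqrt\ell},\ \sqrt k\Big\},\qquad n_{\rm batch}\asymp\frac{\sqrt d}{\alpha\eta}\sqrt{\frac k\ell}.$$

For $k\le\ell$, it is thus order-optimal to divide the TV budget equally among the rounds, and no mechanism obtains square-root growth. For $k\ge\ell$, independent Gaussian answers are order-optimal, in agreement with the Gaussian limit in [2, Sec. V]. Adaptivity costs a factor of order $\sqrt{\min\{k,\log(1/\eta)\}}$.

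*Proof of achievability:* Suppose $k\le\ell$. Answer each query with the mechanism of Section III, at parameters $(1/k,\delta/k,\eta/k)$. For small $\eta$ we have $\log(ek/\delta)\le2/\eta$, so (17) applies with $c=1/4$. Basic composition gives both privacy guarantees. The risk in each round is
$$O\Big(\frac{k^2d}{n^2\eta^2\ell}+\frac k{n\eta}\Big).$$
Since $\alpha\ge\sqrt{\ell/d}$, this is at most $\alpha^2$ for some $n=O(k\sqrt{d/\ell}/(\alpha\eta))$.

For any $k$, we may instead add independent $N(0,k\eta^{-2}I)$ noise to each sum. By Gaussian composition [22], neighboring transcripts are at least as hard to distinguish as $N(0,1)$ and $N(2\eta,1)$. For small $\eta$, this implies $\eta$-TV and $(1,e^{-1/\eta})$-DP. The risk in each round is $kd/(n\eta)^2$.

For a batch, apply the mechanism behind (17), with $c=1/4$, to the vectors $(f_1(x_i),\dots,f_k(x_i))/\sqrt k\in\mathbb R^{kd}$. Multiply its output by $\sqrt k$. The initial noise is isotropic, and the orthogonality in (12) holds block by block. Each query therefore has risk $O\big(kd/(n^2\eta^2\ell)+1/(n\eta)\big)$, which gives the stated bound. ∎

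The lower bounds are proved in Appendix D.

## Appendix

### A. Proof of Lemma 2

By scaling, take $\sigma=1$. Write $\varphi\propto e^{-V}$, where $V=\kappa^2u$ and $u(z)=\sqrt{1+|z|^2/\kappa^2}$. Then $\nabla V=z/u$, $|\nabla V|\le\kappa$, and $0\preceq\nabla^2V\preceq I$. This proves log-concavity and the last assertion of the lemma.

Integration by parts with the vector field $u(z)z$ gives
$$\mathbf E|Z|^2=\mathbf E\Big[d\,u(Z)+\frac{|Z|^2}{\kappa^2u(Z)}\Big]\le d+\frac{d/2+1}{\kappa^2}\mathbf E|Z|^2\le d+\frac3{4t^2}\mathbf E|Z|^2.$$
Since $t\ge1$, it follows that $\mathbf E|Z|^2\le(1+3/t^2)d$.

Under $\tau_w\varphi$, the log-likelihood ratio against $\varphi$ is distributed as
$$V(Z+w)-V(Z)\le\langle\nabla V(Z),w\rangle+s^2/2.$$
Its mean is at most $s^2/2$, so Pinsker's inequality gives $E_1\le s/2$. For every vector $y$,
$$1=\mathbf Ee^{V(Z)-V(Z-y)}\ge\mathbf Ee^{\langle\nabla V(Z),y\rangle-|y|^2/2}.$$
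Thus $\langle\nabla V(Z),w\rangle/s$ is 1-subgaussian. The quantity $E_{e^\lambda}$ is at most the probability that the log-likelihood ratio exceeds $\lambda$. The Chernoff bound now gives (9). ∎

### B. Proof of (7)

Let $K=\min\{n,\lfloor1/(2\eta)\rfloor\}$ and $d'=\min\{d,\lfloor n/K\rfloor\}$. Draw independent uniform signs $s_1,\dots,s_{d'}$. The database contains $K$ copies of $s_le_l$ for each $l\le d'$, where $e_l$ is the $l$th basis vector. Its remaining entries are zero.

Flipping one sign changes the output distribution by at most $K\eta\le1/2$ in total variation. Since $(y-a)^2+(y+a)^2\ge2a^2$, the average squared error in each of the first $d'$ coordinates is at least $K^2/(2n^2)$. Hence $R\ge d'K^2/(2n^2)$.

If $K=n$, this equals $1/2$. Otherwise, $K\ge1/(4\eta)$ and $d'\ge\min\{d,n/(2K)\}$, which gives (7). ∎

### C. Standard Mechanisms

*1) Additive noise:* Suppose that adding independent noise $Z$ to the mean is $\eta$-TV, with $\eta\le1/4$. Replacing $-e_l$ by $e_l$ shifts coordinate $l$ by $2/n$. Comparing the probabilities of half-lines shows that $\Pr(a<Z_l\le a+2/n)\le\eta$ for every $a$. Therefore
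$$\Pr\big(|Z_l|<1/(4n\eta)\big)\le\eta\lceil1/(4\eta)\rceil\le1/2.$$
Summing over coordinates gives $\mathbf E|Z|^2\ge d/(32n^2\eta^2)$.

*2) Subsampled Gaussian mechanism:* Keep each record independently with probability $q$, give it weight $1/q$, and add $N(0,\sigma^2I)$ noise to the sum. The worst-case risk for the mean is $(1-q)/(nq)+\sigma^2d/n^2$. We may assume this is at most 1, so that $q\ge1/(n+1)$.

Put $s=1/(q\sigma)$, and compare the databases $(e_1,0,\dots,0)$ and $(0,\dots,0)$. After scaling, the first output coordinates have distributions $(1-q)N(0,1)+qN(s,1)$ and $N(0,1)$. Let $\bar\Phi$ be the standard normal tail.

Suppose $s>1$, and let $y=\varepsilon+\log(2/q)$. Since $\bar\Phi(y+s)\le e^{-sy}\bar\Phi(y)$, DP requires
$$\delta\ge q\bar\Phi(y)-e^\varepsilon\bar\Phi(y+s)\ge\tfrac q2\bar\Phi(y)\ge\exp\big(-(\tfrac12+o(1))\log^2n\big).$$
This is impossible in example (3) for large $d$. Hence $s\le1$, and the total variation is $q(1-2\bar\Phi(s/2))\ge qs/3$. It follows that $\sigma\ge1/(3\eta)$, so the risk is at least $d/(9n^2\eta^2)$.

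### D. Lower Bounds in Theorem 2

Let $n$ be feasible in either model. Apply (7) to a single query. Since $1/\sqrt d\le\alpha\le\alpha_0$, we get $n\eta\gtrsim1/\alpha^2$. For small $\eta_0$, this implies $n\ge1/\alpha^2$.

*1) Batch queries:* Take $\mathcal X=\{\pm1\}^{kd}$, and let $f_r$ return the $r$th block divided by $\sqrt d$. The concatenated answers, divided by $\sqrt k$, estimate the mean of the records $x_i/\sqrt{kd}$ with risk at most $\alpha^2$. These are the records used in the proof of (6). Applying that bound in dimension $kd$, with $\rho=1/2$, gives $n\gtrsim\sqrt{kd/\ell}/(\alpha\eta)$.

*2) The adaptive analyst:* A record is either a null symbol $\perp$ or a pair $(i,K)$, where $i\le n$ and $K=(K^1,\dots,K^k)\in(\{\pm1\}^d)^k$. Draw independent uniform keys $K_i$, and let $D=((i,K_i))_{i\le n}$. Independently for each round $r$, draw $\theta_r$ and $X_{r,1},\dots,X_{r,n}$ as in Section III-C6, with $\rho=1/2$. The analyst knows all these variables, and is deterministic once they are fixed.

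Put $b=4\sqrt k$, and use the function $g$ with $\zeta^2=4d\alpha^2$. The analyst maintains scores, starting from $U_{0,i}=0$. In round $r$, let
$$I_r=\{i:|U_{r-1,i}|\le b\},\qquad N_r=|I_r|,\qquad C_{r,i}=K_i^r\odot X_{r,i},$$
where $\odot$ is the coordinatewise product. The query is $f_r(i,K)=K^r\odot C_{r,i}/\sqrt d$ for $i\in I_r$, and zero on all other records. Its true answer on $D$ is $\sum_{i\in I_r}X_{r,i}/(n\sqrt d)$.

On the event $\mathcal E_r=\{N_r\ge n/2\}$, put $T_r=\sqrt d\,nA_r/N_r$ and $G_r=g(T_r-\theta_r)$. Off this event, put $G_r=0$. The scores are updated by
$$U_{r,i}=U_{r-1,i}+\tfrac34\,\mathbf 1\{i\in I_r\}\,\langle G_r,S_{\theta_r}(X_{r,i})\rangle.$$
A score that leaves $[-b,b]$ never changes again.

*3) Each score has small mean:* Fix $i$ and write $U=U_{k,i}$. Let primes refer to the run with the same analyst, but with entry $i$ of $D$ replaced by $\perp$. The distributions of $U$ in the two runs satisfy both privacy inequalities. This holds conditionally on the analyst's variables, and hence after averaging over them.

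In the primed run, the mechanism does not hold $K_i$. The vectors $C_{1,i},\dots,C_{k,i}$ are uniform, and independent of the other keys and of all the $\theta$'s and $X$'s. Condition on these vectors, the $\theta$'s, the variables of the other records, and the mechanism's coins. Then $G_r$ and $I_r$ are determined by $X_{1,i},\dots,X_{r-1,i}$. So the score is a martingale with conditionally 1-subgaussian increments. In particular, $\mathbf E'U=0$ and $\mathbf E'U^2\le k$.

Chebyshev's inequality and the TV constraint give $\Pr(|U|>b)\le1/16+\eta\le1/4$ in the original run. This holds for every $i$. By Markov's inequality,
$$\Pr(\mathcal E_r)\ge1/2\quad\text{for all }r. \tag{18}$$

Let $s=\sqrt{2\log(ke^\varepsilon/\eta)}$ and $H=(|U|-b-s)_+$. The score lies in $[-b,b]$ before its last nonzero increment. Hence $H\le2\sqrt d$, and
$$\mathbf E'H\le\sum_r\mathbf E'\big(|U_{r,i}-U_{r-1,i}|-s\big)_+\le2ke^{-s^2/2}=2\eta e^{-\varepsilon}.$$
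DP then gives $\mathbf EH\le2\eta+2\delta\sqrt d\le4\eta$. By the TV constraint, the truncation of $U$ to $[-b-s,b+s]$ has means differing by at most $2(b+s)\eta$ in the two runs. Since $\mathbf E'U=0$,
$$\mathbf EU\le2(b+s)\eta+\mathbf EH+\mathbf E'H=O\big(\eta(\sqrt k+\sqrt\ell)\big). \tag{19}$$

*4) The total score is large:* In the original run, condition on the keys and on everything before round $r$, including the mechanism's state. Then $A_r$ depends on $\theta_r$ only through $(X_{r,i})_{i\in I_r}$. Thus Lemma 3 applies conditionally on the past, on the event $\mathcal E_r$.

Accuracy and $n\ge1/\alpha^2$ give
$$\mathbf E\big[\mathbf 1_{\mathcal E_r}(|T_r-\theta_r|^2+\zeta^2)\big]\le8d\alpha^2+4d/n+4d\alpha^2\le16d\alpha^2.$$
By Jensen's inequality and (18),
$$\mathbf E\frac{\mathbf 1_{\mathcal E_r}}{\sqrt{|T_r-\theta_r|^2+\zeta^2}}\ge\frac{\Pr(\mathcal E_r)^{3/2}}{4\alpha\sqrt d}\ge\frac1{12\alpha\sqrt d}.$$
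Note that $d\ge\ell/\alpha^2\ge2$. Summing Lemma 3 over the rounds gives, for small $\alpha_0$,
$$\sum_i\mathbf EU_{k,i}\ge\frac{3k}4\Big(\frac{d-1}{12\alpha\sqrt d}-2\pi\sqrt d\Big)\gtrsim\frac{k\sqrt d}\alpha.$$
Comparing with (19), we conclude that
$$n\gtrsim\frac{\sqrt d}{\alpha\eta}\cdot\frac k{\sqrt k+\sqrt\ell}\asymp\frac{\sqrt d}{\alpha\eta}\min\Big\{\frac k{\sqrt\ell},\sqrt k\Big\}.\qquad∎$$
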